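# The Optimal Log-linear Rate of the (1+1)-ES beyond the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best convergence rate of the isotropic (1+1)-ES is known exactly on spherical functions. We prove that an exact optimal almost sure rate $\tau(H)$ exists at a nondegenerate global minimum with any Hessian $H$, and that a scale-invariant algorithm reaches it. If $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $H$, then $\tau(H)$ lies, up to absolute constants, between $\lambda_d/D$ and $\lambda_{d-1}/D$, where $D\asymp\sqrt{\operatorname{Tr}H\,(\operatorname{Tr}H-\lambda_1)}$. The eigenvalue $\lambda_{d-1}$ cannot be replaced by $\lambda_d$. For the expected distance to the optimum, the best rate has order $\lambda_d/D$ on every positive definite quadratic. A success rule with a suitable target probability achieves this order almost surely, which beats the trace rate $\lambda_d/\operatorname{Tr}H$ by an unbounded factor.

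## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by sampling Gaussian mutations and comparing their values. The (1+1)-ES draws one isotropic mutation per iteration and keeps it if it is no worse than the current point. Its speed depends on the step-size, which is usually controlled by the one-fifth success rule [2, 3]. A basic question is how fast the best possible control is.

Jebalia, Auger and Liardet [1] answered this question for spherical functions. Let $\mathcal N$ be standard normal in $\mathbb R^d$, let $e_1$ be a unit vector, and put
$$F(\sigma)=E\ln^-\|e_1+\sigma\mathcal N\|,\qquad \tau_0=\max_\sigma F(\sigma).$$
They proved that the expected log-distance to the optimum falls by at most $\tau_0$ per iteration. They also proved that, on the sphere, a step-size proportional to the distance gives this rate almost surely. The number $\tau_0$ has order $1/d$ and does not depend on the function.

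Later work mostly concerns success rules. Linear convergence was proved on positively homogeneous functions in [5], and hitting times on the sphere were estimated in [6]. Jägersküpper [4] obtained the order $1/(\kappa d)$ on quadratics with half of the eigenvalues equal to $\kappa$ and half equal to $1$. The closest results to ours are those of Morinaga, Fukuchi, Sakuma and Akimoto [7, 8]. For a quadratic with Hessian $H$, they place the rate of the success rule between the orders $\lambda_{\min}/\operatorname{Tr}H$ and $1/d$, under a concentration assumption that excludes a dominant eigenvalue. The trace rate is also known for random line search [11]. Bounds of order $1/(\kappa d)$, with $\kappa$ a condition number, hold on strongly convex functions [8] and under the Polyak–Łojasiewicz inequality [9]. Gissler [10] shows that a non-elitist ES locally inherits the rate of its quadratic model. None of these works identifies the best rate over all step-size rules for a general Hessian.

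This paper extends both parts of the result of [1], the bound and the algorithm reaching it, to every positive definite Hessian. Section 2 gives the model and some one-step estimates. Section 3 proves lower bounds that depend on the spectrum and hold for every rule. Section 4 constructs the optimal scale-invariant algorithm and contains the main result, Theorem 2. Section 5 treats a success rule, and Section 6 discusses examples and limitations. For instance, when $H=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa\ge d$, the optimal rate has order $1/\sqrt{\kappa d}$, whereas the trace rate has order $1/\kappa$ and $\tau_0$ has order $1/d$.

## 2 Mathematical model for the (1+1)-ES

Let $d\ge2$ and let $(\mathcal F_n)$ be a filtration. The vector $\mathcal N_n$ has law $\mathcal N(0,I_d)$, is $\mathcal F_{n+1}$-measurable and is independent of $\mathcal F_n$. A *rule* is any sequence of positive $\mathcal F_n$-measurable step-sizes $\sigma_n$. It may use the whole past and complete knowledge of the objective $f$. From a deterministic $X_0\neq0$, the algorithm is
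$$X_{n+1}=X_n+\sigma_n\mathcal N_n\mathbf 1_{A_n},\qquad A_n=\{f(X_n+\sigma_n\mathcal N_n)\le f(X_n)\}.$$

The minimizer is placed at the origin. By isotropy we may take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. We write $q(x)=\|x\|_H^2=x^THx$ and work under the following hypothesis.

**(HQ)** *We have $f=g\circ f_0$ with $g$ strictly increasing. The function $f_0$ is continuous, is positive away from $0$, has bounded sublevel sets, and satisfies $f_0(x)=q(x)+o(\|x\|^2)$ as $x\to0$.*

Up to translation, this covers all $C^2$ strongly convex functions and many multimodal ones. We call $f$ *ellipsoidal* if $f_0=q$.

### Notations and preliminary results

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change. Put
$$T=\lambda_2+\dots+\lambda_d,\qquad \delta=\min\{1,\sqrt{T/\lambda_1}\},\qquad 
D=\delta\lambda_1+\frac T\delta=\begin{cases}\operatorname{Tr}H&\text{if }\lambda_1\le T,\\ 2\sqrt{\lambda_1T}&\text{if }\lambda_1\ge T.\end{cases}$$
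Then $1\le D/\sqrt{T\operatorname{Tr}H}\le2$ and $T\le\delta D\le2T$. Since $D\le2\max\{T,\sqrt{\lambda_1T}\}$,
$$\min\{1/t,\ 1/\sqrt{\lambda_1t}\}\le C/D\qquad\text{for }t\ge T/48.\tag{1}$$

Consider one step on $q$ from $x\ne0$, with step-size $\sigma$ and mutation $\mathcal N=(N_1,\dots,N_d)$. Let $A$ be the acceptance event and $x'$ the resulting point. Define
$$p(x,\sigma)=P(A),\qquad r(x,\sigma)=E\ln\frac{\|x\|_H}{\|x'\|_H},\qquad \mathcal L_\sigma V(x)=EV(x')-V(x).$$
Note that $-\mathcal L_\sigma q\le2qr$. We also use the normalized variables
$$a=x/\sigma,\quad w=a+\mathcal N,\quad S_i=\lambda_i(w_i^2-a_i^2),\quad S=\textstyle\sum_iS_i,\quad v=-S_1,$$
so that $A=\{S\le0\}$. The standard normal density on $\mathbb R$ is $\phi$; it satisfies $|t|\phi(t)\le1/4$.

As in [7, 8], almost sure statements will come from the law of large numbers (LLN) for martingales: a martingale whose increments have bounded second moments is $o(n)$ almost surely.

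**Lemma 1.** *In any dimension, $P(\|x+\sigma\mathcal N\|\le t\|x\|)\le t$ for $x\ne0$, $\sigma>0$ and $0<t\le1/2$. Hence each moment of $\ln^-(\|x+\sigma\mathcal N\|/\|x\|)$ is bounded by an absolute constant.*

*Proof.* After projection on $x$, the event forces a centered real Gaussian variable into $[-1-t,-1+t]$. Its density at $u$ is at most $1/(4|u|)$, whatever its variance. □

**Lemma 2.** *Let $G^2=\delta^2\lambda_1^2x_1^2+\sum_{i\ge2}\lambda_i^2x_i^2$. Then $G^2\ge\lambda_dq(x)$ and*
$$-\mathcal L_\sigma q(x)\ge\delta\Big(\sqrt{2/\pi}\,\sigma G-\tfrac12\sigma^2\delta D\Big).$$
*Moreover $p(x,\sigma)\ge\delta/4$ whenever $\sigma\le G/(8\delta D)$.*

*Proof.* The first claim holds because $\delta^2\lambda_1\ge\lambda_d$. The density of $\mathcal N$ is at least $\delta$ times that of $\mathcal M=(\delta N_1,N_2,\dots,N_d)$. We have
$$q(x)-q(x+\sigma\mathcal M)=2\sigma Z-\sigma^2q(\mathcal M),$$
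where $Z=-x^TH\mathcal M$ has law $\mathcal N(0,G^2)$ and $Eq(\mathcal M)=\delta D$. Integrating over $\{Z>0\}$ and using the symmetry $\mathcal M\mapsto-\mathcal M$ gives the inequality.

The event $\{|Z|\ge G/4,\ q(\mathcal M)\le4\delta D\}$ has probability at least $1/2$. If $\sigma\le G/(8\delta D)$, the half of it where $Z>0$ consists of accepted mutations. □

The next lemma says that, up to a bounded term, a decrease of $\lambda_1x_1^2$ must be paid for by a decrease of $q$.

**Lemma 3.** *Let $\Omega(x)=\lambda_1x_1^2/q(x)+4\ln\|x\|_H$. Then*
$$E\big(\Omega(x)-\Omega(x')\mid N_2,\dots,N_d\big)\ge E(v^+\mathbf 1_A\mid N_2,\dots,N_d)/q(a).$$

*Proof.* On $A$, the first term of $\Omega$ increases by at most $(S_1-S)/q(a)$, and the second decreases by at least $-2S/q(a)$. Thus
$$\Omega(x)-\Omega(x')\ge(v^+-S_1^+-S)\mathbf 1_A/q(a).$$
Fix $N_2,\dots,N_d$ and put $t=-\sum_{i\ge2}S_i$, so that $A=\{S_1\le t\}$. It remains to show that $E(S_1^+\mathbf 1_A)\le E((t-S_1)\mathbf 1_A)$. The left side vanishes if $t\le0$. If $t>0$, the inequality holds because the density of $S_1$ decreases on $(0,\infty)$. □

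## 3 Lower bounds for the (1+1)-ES

We show that selection has little influence on the last one or two coordinates. Fix $x$, $\sigma$ and $k\in\{0,1,2\}$. When $d\ge k+2$, let $M=\{2,\dots,d-k\}$ and
$$T_M=\sum_{i\in M}\lambda_i,\quad W=\sum_{i\in M}S_i,\quad q_M=\sum_{i\in M}\lambda_ia_i^2,\quad q_1=\lambda_1a_1^2.$$
Since $T_M\ge T/3$, inequality (1) applies for all $t\ge t_0:=T_M/16$. The event
$$R=\{v>\max(t_0,q_1/2)\}$$
depends only on $N_1$ and needs separate treatment.

General anti-concentration bounds for Gaussian quadratic forms involve Frobenius norms with and without the top eigenvalue [12]. Near the acceptance threshold and outside $R$, we can replace these norms by traces.

**Lemma 4.** *If $d\ge k+2$, then for all $u>0$,*
$$P(|W-v|\le u,\ R^c)\le Cu/D,\qquad E(\mathbf 1_R/v)\le C/D.$$

*Proof.* We have $v\le q_1$, and the density $\nu$ of $v$ satisfies
$$\nu(t)\le\frac{\phi\big(\sqrt{(q_1-t)/\lambda_1}-|a_1|\big)}{\sqrt{\lambda_1(q_1-t)}}.\tag{2}$$
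Consequently, for every interval $I$,
$$P(v\in I)\le\min\{1,\sqrt{|I|/\lambda_1}\}.\tag{3}$$
The event $R$ is empty unless $q_1>t_0$. In that case $E(\mathbf 1_R/v)\le(2/q_1)\min\{1,\sqrt{q_1/\lambda_1}\}\le C/D$ by (1). For $u\ge t_0$, the first claim also follows from (3) and (1). So let $u<t_0$.

For $t_0<t\le q_1/2$, inequalities (2) and (1) give
$$\nu(t)\le\sqrt{\frac2{\lambda_1q_1}}\;\phi\Big(\frac t{2\sqrt{\lambda_1q_1}}\Big)\le C\min\{1/t,1/\sqrt{\lambda_1t}\}\le C/D .$$
This handles the part $\{t_0<v\le q_1/2\}$ of $R^c$. On the remaining part $\{v\le t_0\}$, the condition $|W-v|\le u$ implies $W\le T_M/8$. It therefore suffices to show that the law of $W-v$, restricted to $\{W\le T_M/8\}$, has density at most $C/D$.

Write $(\lambda_ia_i)_{i\in M}=b\theta$ with $b\ge0$ and $\|\theta\|=1$. Put $\xi=\sum_M\theta_iN_i$ and $Q=\sum_M\lambda_iN_i^2$, so that $W=Q+2b\xi$. Let
$$B=\{Q<T_M/2\}\cup\{\lambda_2\xi^2>T_M/32\}.$$

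*Outside $B$.* Fix the component of $(N_i)_{i\in M}$ orthogonal to $\theta$. Then $W$ is a quadratic polynomial in $\xi$. On $B^c\cap\{W\le T_M/8\}$,
$$\xi\,\partial_\xi W=W-Q+2\xi\sum_M\lambda_i\theta_iN_i\le W-\frac Q2+2\lambda_2\xi^2\le-\frac{T_M}{16}.$$
Each value of $W$ has at most two preimages, and each contributes at most $16|\xi|\phi(\xi)/T_M$ to the density. So $W$, restricted to this event, has density at most $8/T_M$.

The same bound holds after subtracting the independent variable $v$. Splitting the convolution at $v=q_1-T_M$ and using (2) and (3) also gives the bound $9/\sqrt{\lambda_1T_M}$. By (1), the smaller of the two is at most $C/D$.

*On $B$.* We have
$$\mathbf 1_B\le\frac{4(Q-T_M)^2}{T_M^2}+\frac{32\lambda_2\xi^2}{T_M}\le C\frac{\lambda_2}{T_M}(1+N_2^4)+Z,$$
where $Z\ge0$ depends only on the $N_i$ with $i\ge3$, and $EZ\le C\lambda_2/T_M$. Given those coordinates, $\{W-v\in I\}$ is an elliptic annulus in the $(N_1,N_2)$-plane, of area at most $\pi|I|/\sqrt{\lambda_1\lambda_2}$. The function $(1+t^4)\phi(t)$ is bounded. Hence $W-v$, restricted to $B$, has density at most
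$$\frac{C\lambda_2}{T_M\sqrt{\lambda_1\lambda_2}}\le C\min\{1/T_M,1/\sqrt{\lambda_1T_M}\}\le C/D.\qquad\square$$

For the rest of this section, $k\in\{1,2\}$ and $\lambda=\lambda_{d-k+1}$.

**Lemma 5.** *Let $d\ge k+2$ and $\Gamma(t)=P(W\le t)$. For $t\ge t_0$ and all real $u$,*
$$\big|\sqrt{\Gamma(t-u)}-\sqrt{\Gamma(t)}\big|\le\frac{C|u|}{\sqrt{\lambda(q_M+t)}}.$$

*Proof.* For $s>-q_M$, the number $\Gamma(s)$ is the probability that $(w_i)_{i\in M}$ lies in a fixed centered ellipsoid dilated by $\sqrt{q_M+s}$. Differentiating with respect to the dilation gives
$$2(q_M+s)\Gamma'(s)=E(Y\mathbf 1_{W\le s}),\qquad Y=\sum_M(1-w_iN_i).$$
Here $EY^2=\sum_M(a_i^2+2)\le(q_M+2T_M)/\lambda$. By the Cauchy–Schwarz inequality,
$$0\le(\sqrt\Gamma)'(s)\le\frac{\sqrt{(q_M+2T_M)/\lambda}}{4(q_M+s)}.$$
This proves the claim for $|u|\le(q_M+t)/2$. For larger $|u|$, the right side of the claim is at least $1$ once $C\ge8$, because $t\ge\lambda/16$. □

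**Proposition 1.** *Let $d\ge k+1$ and $y=(a_i)_{i>d-k}$. Put $A^*=A$ if $k=2$, and $A^*=A\cap\{|w_d|\ge|a_d|/2\}$ if $k=1$. Let $\psi$ be a centered function of $(N_i)_{i>d-k}$ with $\|\psi\|_{L^4}\le C_0/(1+\|y\|)$. Then, with $C$ depending only on $C_0$,*
$$|E(\psi\mathbf 1_A)|\le C\frac\lambda D+\frac{E(v^+\mathbf 1_{A^*})}{16\,q(a)}.$$

*Proof.* Let $U=\sum_{i>d-k}S_i$. Then $\|U\|_{L^4}\le C\lambda(1+\|y\|)$, so $\|\psi\|_{L^4}\|U\|_{L^4}\le C\lambda$.

Suppose first that $d=k+1$, so that $A=\{U\le v\}$. Compare $A$ with $\{0\le v\}$, which is independent of $\psi$. By (3),
$$|E(\psi\mathbf 1_A)|\le E\big(|\psi|\sqrt{|U|/\lambda_1}\big)\le C\sqrt{\lambda/\lambda_1}.$$
This suffices, since here $D\le4\sqrt{\lambda_1\lambda}$.

Now let $d\ge k+2$, so that $A=\{W+U\le v\}$. The event $R^c\cap\{W\le v\}$ is independent of $\psi$. It differs from $R^c\cap A$ only where $|W-v|\le|U|$. Lemma 4 gives
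$$|E(\psi\mathbf 1_{A\cap R^c})|\le CE|\psi U|/D\le C\lambda/D.$$

Next, condition on a value of $v$ for which $R$ holds. Put
$$p_v=P(A\mid v)=E\Gamma(v-U),\qquad p_v^*=P(A^*\mid v),\qquad c_v=E(\psi\Gamma(v-U)).$$
The Cauchy–Schwarz inequality gives $|c_v|\le C\sqrt{p_v}/(1+\|y\|)$. If $\tilde U$ is an independent copy of $U$, we also have $c_v=E[\psi(\Gamma(v-U)-\Gamma(v-\tilde U))]$. Lemma 5 and Hölder's inequality then give
$$|c_v|\le\frac{C\,E\Big[|\psi|\,(|U|+|\tilde U|)\Big(\sqrt{\Gamma(v-U)}+\sqrt{\Gamma(v-\tilde U)}\Big)\Big]}{\sqrt{\lambda(q_M+v)}}\le C\sqrt{\frac{\lambda p_v}{q_M+v}}.$$
On $R$ we have $q(a)\le2(q_M+v)+\lambda\|y\|^2$. The two bounds together yield
$$|c_v|\le C\sqrt{\lambda p_v/q(a)}.\tag{4}$$

We claim that $p_v\le5p_v^*+C\lambda/v$. Only $k=1$ needs a proof. Let
$$B_0=\{|w_d|<|a_d|/2\},\qquad B_1=\{|a_d|/2\le|w_d|\le|a_d|\}.$$
Then $P(B_0)\le2P(B_1)$ and $P(B_0)\le e^{-a_d^2/8}$. On $B_0$, Lemma 5 gives $\Gamma(v-U)\le2\Gamma(v)+C\lambda a_d^4/v$. On $B_1$ we have $U\le0$, so $\Gamma(v)P(B_1)\le p_v^*$. Hence $p_v-p_v^*\le4p_v^*+C\lambda/v$, as claimed.

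Since $v\le q(a)$, inequality (4) now gives
$$|c_v|\le C\sqrt{\frac{\lambda p_v^*}{q(a)}}+\frac{C\lambda}v\le\frac{vp_v^*}{16\,q(a)}+\frac{C\lambda}v .$$
Integrate over $R$ and use the second part of Lemma 4. □

**Theorem 1 (Spectral lower bounds).** *Let $f$ be ellipsoidal and let the last coordinate of $X_0$ be nonzero. Every rule satisfies*
$$\liminf_n\frac1nE\ln\|X_n\|\ge-C\frac{\lambda_{d-1}}D,\qquad \liminf_n\frac1n\ln E\|X_n\|\ge-C\frac{\lambda_d}D.$$

*Proof.* By Lemma 1 and Jensen's inequality, both limits are at least $-C$. This settles the first bound for $d=2$, where $\lambda_1/D\ge1/2$. It also settles the second bound unless $\lambda_d/D$ is smaller than a fixed absolute constant.

*First bound.* Let $d\ge3$ and $k=2$. Put $Z=\ln(\|(w_{d-1},w_d)\|/\|y\|)$ and $\psi=Z-EZ$. The logarithm of the norm is subharmonic in the plane, so $EZ\ge0$ and $Z\ge\psi$.

We check the moment condition. If $\|y\|\le1$, then $\ln\|(w_{d-1},w_d)\|$ is bounded in $L^4$, and so is $\psi$. If $\|y\|>1$, put $\rho=\|(N_{d-1},N_d)\|$. Then $|Z|\le2\rho/\|y\|$ outside the event $\{\rho>\|y\|/2\}$. This event has probability $e^{-\|y\|^2/8}$, and $Z$ is bounded in $L^8$ by Lemma 1 and $Z\le\rho$. In both cases $\|\psi\|_{L^4}\le C/(1+\|y\|)$.

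Let $\Psi(x)=\ln\|(x_{d-1},x_d)\|-\Omega(x)/16$. By Lemma 3 and Proposition 1,
$$\mathcal L_\sigma\Psi\ge E(\psi\mathbf 1_A)+\frac{E(v^+\mathbf 1_A)}{16\,q(a)}\ge-C\frac{\lambda_{d-1}}D .$$
The variables $\Psi(X_n)$ are integrable by Lemma 1, and $\Psi(x)-\frac34\ln\|x\|$ is bounded above. Summing over the iterations gives the first bound.

*Second bound.* Let $k=1$. If $|a_d|\ge1/3$, put $\psi=N_d/a_d$. Otherwise let $\psi=1$ when $|w_d|$ exceeds its median, and $\psi=-1$ when it does not. That median is larger than $2/3$. In both cases $\psi$ satisfies the assumptions of Proposition 1, and $\psi\le|w_d/a_d|-1$.

Now let $\Psi(x)=|x_d|e^{-\Omega(x)/8}$. From $e^t\ge1+t$ we get
$$\frac{\Psi(x')}{\Psi(x)}-1\ge\psi\mathbf 1_A+\frac18\Big|\frac{w_d}{a_d}\Big|\big(\Omega(x)-\Omega(x')\big).$$
By Lemma 3, the last term has expectation at least $E(v^+\mathbf 1_{A^*})/(16q(a))$. Proposition 1 therefore gives $E\Psi(X_n)\ge(1-C\lambda_d/D)^n\Psi(X_0)$. Since $\Psi(x)/\|x\|^{1/2}$ is bounded and $E\|X_n\|\ge(E\|X_n\|^{1/2})^2$, the second bound follows. □

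## 4 Non-spherical functions and the scale-invariant algorithm

On a sphere all directions of $X_n$ are equivalent, so it is optimal to maximize the one-step progress. In general a step also changes the direction, and this affects later progress. The function $h$ below measures that effect. Its construction uses the span contraction argument for average-reward control [13], and the doubling of variables from the theory of viscosity solutions [14].

**Proposition 2.** *There are a number $\tau(H)>0$, a continuous function $h$ on $\mathbb R^d\setminus\{0\}$ that is homogeneous of degree $0$, and a Borel function $s$ that is homogeneous of degree $1$, such that*
$$r(x,\sigma)+\mathcal L_\sigma h(x)\le\tau(H)\qquad(x\ne0,\ \sigma>0),\tag{5}$$
*with equality for $\sigma=s(x)$. The ratio $s(x)/\|x\|_H$ stays in a compact subset of $(0,\infty)$.*

*Proof.* In this proof constants may depend on $H$. Let $\Sigma=\{q=1\}$ and $\mathcal E=\{q\le1\}$, and let $\varphi_\sigma$ be the density of $\sigma\mathcal N$. Functions on $\Sigma$ are extended by homogeneity of degree $0$. For $x\in\Sigma$,
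$$r(x,\sigma)+\mathcal L_\sigma h(x)=\int_{\mathcal E}\big(h(z)-h(x)-\ln\|z\|_H\big)\varphi_\sigma(z-x)\,dz.\tag{6}$$
The functions $r$ and $p$ are positive and continuous. Moreover $p\le C\sigma^{-d}$, and $p$ is nonincreasing in $\sigma$ because $\mathcal E$ is convex. Lemma 1 gives $r\le C\sqrt p$. Splitting according to whether $\sigma\|\mathcal N\|_H\le1/2$, it also gives $r\le C\sigma$.

*Restricted step-sizes.* For an integer $j\ge1$, define an operator on $C(\Sigma)$ by
$$B_jh(x)=\max_{1/j\le\sigma\le j}\big(r(x,\sigma)+Eh(x')\big).$$
All the laws of $x'$ involved dominate one positive multiple of Lebesgue measure on $\mathcal E$. Hence $B_j$ is a strict contraction of $C(\Sigma)$ modulo constants, for the norm $\max h-\min h$. Its fixed point gives $h_j$ and $\tau_j$ with
$$\min h_j=0,\qquad \max_{1/j\le\sigma\le j}(r+\mathcal L_\sigma h_j)=\tau_j\quad\text{on }\Sigma.$$
All constants below are independent of $j$.

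*Uniform boundedness.* Let $r_0=\min_\Sigma r(\cdot,1)>0$. Taking $\sigma=1$ at a minimum point of $h_j$ gives $\tau_j\ge r_0+c\int_{\mathcal E}h_j$. At a maximum point $x$, an optimal $\sigma$ satisfies $r_0\le\tau_j\le r(x,\sigma)\le C$. So $\int_{\mathcal E}h_j\le C$, and this $\sigma$ lies in a fixed compact subset of $(0,\infty)$. Equation (6) at $x$ then shows that $\max h_j\le K$ for a constant $K$.

At any point, an optimal $\sigma$ satisfies $r+Kp\ge r_0$. Since $r\le C\sqrt p$, its success probability is at least a constant $p_0>0$.

*Equicontinuity.* Fix $0<\eta<1$ and put $J=\lceil\eta^{-2}\rceil$. The function
$$\mu(\Lambda)=\max_{x,\tilde x\in\Sigma}\big(h_j(x)-(1-\eta)h_j(\tilde x)-\Lambda\|x-\tilde x\|\big)$$
is nonincreasing, with values in $[0,K]$. So some $\Lambda\in\{2,4,\dots,2^J\}$ satisfies $\mu(\Lambda/2)-\mu(\Lambda)\le K\eta^2$. A maximizing pair $(x,\tilde x)$ for this $\Lambda$ satisfies $\Lambda\|x-\tilde x\|\le2K\eta^2$.

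Let $\sigma$ be optimal at $x$. Take one step of size $\sigma$ from each of $x$ and $\tilde x$, and project the results radially onto $\Sigma$. Each point moves by at most $C\sigma$ in expectation. By maximality,
$$\mathcal L_\sigma h_j(x)-(1-\eta)\mathcal L_\sigma h_j(\tilde x)\le C\Lambda\sigma .$$
The left side is at least $\eta\tau_j-r(x,\sigma)$. Hence $\sigma\ge c\eta/\Lambda$ and $\|x-\tilde x\|\le C\eta\sigma$. The densities $\varphi_\sigma(\cdot-x)$ and $\varphi_\sigma(\cdot-\tilde x)$ are therefore at $L^1$-distance at most $C\eta$.

The value of (6) is $\tau_j$ at $x$ and at most $\tau_j$ at $\tilde x$. Subtracting gives
$$p(x,\sigma)\big(h_j(x)-h_j(\tilde x)\big)\le\int_{\mathcal E}\big(h_j(z)-h_j(\tilde x)-\ln\|z\|_H\big)\big(\varphi_\sigma(z-x)-\varphi_\sigma(z-\tilde x)\big)dz .$$
By the Cauchy–Schwarz inequality and Lemma 1, the right side is at most $C\sqrt\eta$. Since $p(x,\sigma)\ge p_0$, we get $\mu(\Lambda)\le C\sqrt\eta$. Thus
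$$h_j(z)-h_j(\tilde z)\le C\sqrt\eta+2^J\|z-\tilde z\|\qquad(z,\tilde z\in\Sigma),$$
and the family $(h_j)$ is equicontinuous.

*Removing the restriction.* It follows that $r+\mathcal L_\sigma h_j\to0$ as $\sigma\to0$ or $\sigma\to\infty$, uniformly in $j$ and on $\Sigma$. Since $\tau_j\ge r_0$, the pair $(\tau_j,h_j)$ satisfies (5) for all $\sigma$ once $j$ is large. Let $s(x)$ be the smallest maximizer. It is lower semicontinuous, hence Borel. □

**Theorem 2 (Main result).** *Assume* (HQ).

1. *Every rule satisfies*
$$\liminf_n\frac1n\ln\|X_n\|\ge-\tau(H)\quad\text{a.s.},$$
*and the scale-invariant rule $\sigma_n=s(X_n)$ satisfies*
$$\lim_n\frac1n\ln\|X_n\|=-\tau(H)\quad\text{a.s.}$$
2. *With an absolute constant $C$,*
$$\frac{\lambda_d}{2\pi D}\le\tau(H)\le C\,\frac{\lambda_{d-1}}D.\tag{7}$$
*Moreover $\tau(H)\le\tau_0$, with equality if and only if $H$ is a multiple of the identity.*
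3. *If $f$ is ellipsoidal, then*
$$\frac{\lambda_d}{2\pi D}\le\sup_{\text{rules}}\ \limsup_n\Big(-\frac1n\ln E\|X_n\|\Big)\le C\,\frac{\lambda_d}D .$$

*Proof.* *Part 1.* Put $V(x)=\ln\|x\|_H-h(x)$. By (5), $\mathcal L_\sigma V\ge-\tau(H)$, with equality for $\sigma=s(x)$. Let $\Delta(x,\sigma)$ be the expected increment of $V$ in one step on $f$.

The process stays in the compact set $\{f_0\le f_0(X_0)\}$, on which $f_0/q$ lies between two positive constants. So the increments of $V(X_n)$ are bounded above, and by Lemma 1 they have bounded second moments. The LLN gives
$$V(X_n)=\sum_{j<n}\Delta(X_j,\sigma_j)+o(n)\quad\text{a.s.}$$

We claim that $\sup_\sigma|\Delta(x,\sigma)-\mathcal L_\sigma V(x)|\to0$ as $x\to0$. The acceptance regions for $f$ and $q$ differ only within a shell
$$\big\{z:\ \big|\|z\|_H/\|x\|_H-1\big|\le\epsilon(x)\big\},\qquad\epsilon(x)\to0 .$$
On this shell, $|V(z)-V(x)|$ is bounded by some $K$. Fix $\eta>0$. For $\sigma\ge\eta\|x\|_H$, the shell has probability $O(\epsilon(x)\eta^{-d})$. For $\sigma\le\eta\|x\|_H$, the error is at most $E\min\{K,|V(x+\sigma\mathcal N)-V(x)|\}$. By continuity and homogeneity of $h$, this tends to $0$ with $\eta$, uniformly in $x$ and $\sigma$. The claim follows.

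Both assertions now hold almost surely on $\{X_n\to0\}$. Outside this event, $f_0(X_n)$ decreases to a positive limit, so the first assertion is trivial. Finally, under the rule $s$ and as long as $f_0(X_n)\ge\epsilon>0$, each step enters $\{f_0<\epsilon\}$ with probability bounded below. So $X_n\to0$ almost surely under this rule.

*Parts 2 and 3.* Take $f=q$. Every rule satisfies $E\ln\|X_n\|\ge-n\tau(H)-O(1)$, and the rule $s$ satisfies $E\ln\|X_n\|=-n\tau(H)+O(1)$. Theorem 1 thus gives the upper bound in (7). It also gives the upper bound in Part 3: if the last coordinate of $X_0$ vanishes, condition on the first step being accepted.

For the lower bounds, use the explicit rule
$$\sigma_n=\frac{\sqrt{2\lambda_d/\pi}}{\delta D}\,\|X_n\|_H .$$
Lemma 2 gives $Eq(X_n)\le(1-\lambda_d/(\pi D))^nq(X_0)$, and Jensen's inequality gives both lower bounds.

If $H$ is scalar, then $h=0$ and $\tau_0$ satisfy the conclusion of Proposition 2, so $\tau(H)=\tau_0$ by Part 1. Otherwise $\mathcal E$ differs from every centered ball by a set of positive measure. For $x\in\Sigma$ this gives
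$$\int_{\mathcal E}\ln\frac{\|x\|}{\|z\|}\,\varphi_\sigma(z-x)\,dz<F(\sigma/\|x\|)\le\tau_0 .$$
By compactness, the gap is uniform over $x\in\Sigma$ and $\sigma=s(x)$. Summing the expected decreases of $\ln\|X_n\|$ under the rule $s$ gives $\tau(H)<\tau_0$. □

Part 3 might suggest that $\lambda_{d-1}$ in (7) is an artifact of the proof. It is not. The logarithm of the absolute value is not subharmonic on the line, and a rule can use the mutation noise itself to shrink a single slow coordinate.

**Proposition 3.** *Let $d\ge4$, $0<\varepsilon\le1$ and $H=\operatorname{diag}(\kappa,\kappa,1,\dots,1,\varepsilon)$. For all sufficiently large $\kappa$, we have $\tau(H)\ge\lambda_{d-1}/(12\pi D)$.*

*Proof.* Here constants may depend on $d$ and $\varepsilon$, but not on $\kappa$. For large $\kappa$ we have $\delta=1$ and $2\kappa\le D\le3\kappa$. Write $x=(z,m,y)\in\mathbb R^2\times\mathbb R^{d-3}\times\mathbb R$ with $m\ne0$. Call $(m,y)$ the slow part, and put
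$$\bar q=\|m\|^2+\varepsilon y^2,\qquad t=|y|/\|m\|.$$
Tildes denote values at the offspring. Given the other coordinates, $\mathbf 1_A$ is a nonincreasing function of $|\tilde x_i|$. Chebyshev's association inequality therefore gives, for $\gamma>0$,
$$E\big(|\tilde x_i|^\gamma\mathbf 1_A\mid N_j,\ j\ne i\big)\le E|\tilde x_i|^\gamma\;P(A\mid N_j,\ j\ne i).\tag{8}$$

*Return phase.* We show that there are constants $t_1\in(0,1]$ and $C_1$ with the following property, where $\Phi=\sqrt{\min(t,t_1)}$. For each $\eta\in(0,t_1)$ and all large $\kappa$, some rule reaches $\{t\le\eta\}$ from any $x$ in expected time at most $C_1\kappa\Phi(x)$. By optional stopping, it suffices to find, whenever $t>\eta$, a step-size with $\mathcal L_\sigma\Phi\le-c/\kappa$, where $c$ does not depend on $\eta$.

Let $\mathcal N'$ be the slow part of $\mathcal N$, and let $u$ be the decrease of $\bar q$ that it proposes. Given $\mathcal N'$, the acceptance probability is a nondecreasing function $\Pi(u)$. For $u\ge0$, it is the Gaussian measure of a planar disc that contains the origin and has squared radius $(\|z\|^2+u/\kappa)/\sigma^2$. Thus
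$$\Pi(u)\asymp\min\{1,(\|z\|^2+u/\kappa)/\sigma^2\}\qquad(u\ge0).\tag{9}$$

Suppose $\eta<t<t_1$. Since $E|1+\alpha N_1|^{1/2}=1-\alpha^2/8+o(\alpha^2)$, we can fix $\alpha>0$ such that this expectation equals some $\rho<1$. Take $\sigma=\alpha|y|$. Then $u\le3\sigma\|m\|\|\mathcal N'\|$. As $t\to0$, the law of $u/(\sigma\|m\|)$ tends to $\mathcal N(0,4)$, so $P(u\ge\sigma\|m\|)\ge1/4$ if $t_1$ is small. By (9),
$$p\ge c\min\{1,1/(\kappa t)\},\qquad\Pi(u)\le C(1+\|\mathcal N'\|)\,p .$$
Applying (8) to the coordinate $y$ gives
$$E\big(\sqrt{\tilde t}\,\mathbf 1_A\big)\le\rho\sqrt t\,p\,\Big(1+C\,E\Big[(1+\|\mathcal N'\|)\,\big|\sqrt{\|m\|/\|\tilde m\|}-1\big|\Big]\Big).$$
The last expectation depends only on $t$. It tends to $0$ with $t$, because $\sqrt{\|m\|/\|\tilde m\|}$ tends to $1$ in probability and is bounded in $L^{3/2}$ by Lemma 1. So for small $t_1$ and $\kappa\ge\eta^{-1/2}$, we get $\mathcal L_\sigma\Phi\le-c\sqrt t\,p\le-c/\kappa$.

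Suppose $t\ge t_1$, and take $\sigma^2=\bar q$. With probability at least $c$, we have $u\ge\sigma^2/2$ and $\tilde t\le t_1/4$. By (9), such a proposal is accepted with probability at least $c/\kappa$. Since $\Phi$ cannot increase from $x$, again $\mathcal L_\sigma\Phi\le-c/\kappa$.

*Descent phase.* Start from a point with $t\le\eta\le1/4$, scaled so that $\|m\|=1$, and let $q_0$ be its value of $q$. Use $\sigma=\sqrt{2/\pi}\,\|Hx\|/D$. By Lemma 2,
$$-\mathcal L_\sigma q\ge\|Hx\|^2/(\pi D)\ge\kappa\sigma^2 .\tag{10}$$
Hence $E\sum_n\sigma_n^2\le q_0/\kappa$. By (8) with $\gamma=2$, the expected square of each coordinate increases by at most $q_0/\kappa$ up to any stopping time.

A *cycle* is a descent phase, stopped as described below, followed by a return phase. Its *progress* is the decrease of $\ln\|x\|_H$. Put $K=4e^{2(1+C_1)}$.

If $q_0>K$, descend for $\lfloor\kappa\rfloor$ steps. For large $\kappa$ we have $E\bar q\le2+dq_0/\kappa\le3q_0/K$ throughout. Since $\|Hx\|^2\ge\kappa(q-\bar q)$, inequality (10) gives
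$$Eq(X_{n+1})\le Eq(X_n)-\big(Eq(X_n)-3q_0/K\big)/(3\pi).$$
For large $\kappa$, the descent ends with $Eq\le4q_0/K$. The cycle then has expected progress at least $1+C_1$, and expected duration at most $(1+C_1)\kappa$.

If $q_0\le K$, descend until the first time $\zeta$ at which the slow part is at distance at least $1/4$ from its initial value. Before $\zeta$ we have $\|m\|\ge3/4$ and $|y|\le1/2$, so $q\ge1/2$ and $\|Hx\|^2\ge q/2$. By (10), $E\zeta<\infty$ and the expected progress is at least $E\zeta/(12\pi\kappa)$. Bounding the displacement by the path length gives
$$\tfrac14\le\sqrt d\,E\sum_{n<\zeta}\sigma_n\le\sqrt{dK\,E\zeta/\kappa},$$
so $E\zeta\ge\kappa/(16dK)$. The probability that some step of the slow part has length at least $1/4$ is at most $16dK/\kappa$. If none does, then $\|m\|\ge1/2$ at time $\zeta$. Therefore
$$E\Phi(X_\zeta)\le\sqrt2\,(\eta^2+K/\kappa)^{1/4}+16dK/\kappa .$$
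Choose $\eta$ small, and then $\kappa$ large, so that this is at most $1/(16dKC_1)$. The return phase then has expected duration at most $E\zeta$.

In both cases, the expected progress of a cycle is at least its expected duration divided by $24\pi\kappa$. By (5) and optional stopping, the expected progress of $j$ consecutive cycles is at most $\tau(H)$ times their expected duration, plus $\max h-\min h$. Letting $j\to\infty$ gives $\tau(H)\ge1/(24\pi\kappa)\ge\lambda_{d-1}/(12\pi D)$. □

## 5 Ellipsoidal functions and the success rule

The rules of Section 4, like that of [1], use the position of the optimum. We now show that the order $\lambda_d/D$ is reached by the success rule with target probability $\beta$,
$$\sigma_{n+1}=\sigma_n\exp(\mathbf 1_{A_n}-\beta),\tag{11}$$
started from any fixed $\sigma_0>0$. Penalizing a badly scaled step-size in a potential is the method of [6, 7]. The alternative that large steps either fail or make progress is also used in [9]. Lemmas 3 and 4 supply the dependence on $D$.

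**Theorem 3.** *Let $f$ be ellipsoidal and $0<\beta\le\delta/16$. Under (11),*
$$\limsup_n\frac1n\ln\|X_n\|\le-c\Big(\frac\beta\delta\Big)^2\frac{\lambda_d}D\quad\text{a.s.}$$

*Proof.* Put
$$u_n=3+\ln\frac{8\delta D\sigma_n}{\sqrt{\lambda_d}\,\|X_n\|_H},\qquad\chi(u)=u+5e^{-u}>0 .$$
Condition on $\mathcal F_n$, and write $u,p,r$ for the current values. By Lemma 2, $p\ge4\beta$ when $u\le3$. Since $\|X_n\|_H$ is nonincreasing, the expected increment of $\chi(u_n)$ is at most
$$p-\beta+r+5e^{-u}(e^{\beta-p/2}-1).$$
The last term is at most $-pe^{-u}$ when $u\le3$, and at most $\beta/2$ when $u>3$. So the expected increment is at most $p\mathbf 1_{u>0}-\beta/2+r$.

Suppose $u>0$, so that $q(a)\le C\delta^2D^2/\lambda_d$. Apply Lemma 4 with $k=0$, for which $S=W-v$. Choose $t=c\beta D$ with $c$ so small that $t\le t_0$ and $P(|S|\le t,\ R^c)\le\beta/4$. Every other accepted mutation has $-S>t$ or $v>t$. By Lemma 3,
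$$p\le\frac\beta4+\frac{E((v^+-S)\mathbf 1_A)}t\le\frac\beta4+B\,(2r-\mathcal L_\sigma\Omega),\qquad B=\frac{C\delta^2D}{\beta\lambda_d}\ge1 .$$
Lemma 3 also gives $\mathcal L_\sigma\Omega\le0$ in every state. It follows that
$$\Xi_n=\chi(u_n)/B+\Omega(X_n)+3\ln\|X_n\|_H$$
has conditional expected increments at most $-\beta/(4B)$, whatever the value of $u_n$.

It remains to check second moments. For $u_n\le0$,
$$E(e^{-2u_{n+1}}\mid\mathcal F_n)\le e^{2\beta-3p/4}e^{-2u_n}\le e^{-\beta}e^{-2u_n}.$$
For $u_n>0$ we have $e^{-2u_{n+1}}\le e^2$. Hence $\sup_nEe^{-2u_n}<\infty$. Together with Lemma 1, this bounds the second moments of the increments of $\Xi_n$. The LLN and the inequality $\Xi_n\ge7\ln\|X_n\|_H$ complete the proof. □

## 6 Discussion and conclusion

On spherical functions, Theorem 2 recovers the optimal rate $\tau_0$ of [1]. Under (HQ), that rate is attainable exactly when the Hessian at the optimum is scalar. For every other Hessian it is replaced by the strictly smaller number $\tau(H)$, which bounds every rule almost surely and is reached by a scale-invariant one.

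When the two smallest eigenvalues are comparable, (7) gives
$$\tau(H)\asymp\frac{\lambda_{\min}}{\sqrt{\operatorname{Tr}H\,(\operatorname{Tr}H-\lambda_{\max})}},$$
with constants depending only on the ratio $\lambda_{d-1}/\lambda_d$. For the expected distance on ellipsoidal functions, the same formula holds for every spectrum, with absolute constants.

The formula has two regimes. If $\lambda_1\le T$, it is the trace rate of [7, 8]. No step-size rule then improves that rate by more than a constant factor, in the senses just stated, even with complete knowledge of $f$. If $\lambda_1\gg T$, the trace rate is not optimal. Theorem 3 gains a factor of order $\sqrt{\lambda_1/T}$ over it by lowering the target success probability from $1/5$ to $\frac1{16}\sqrt{T/\lambda_1}$. On the discus function, with $H=\operatorname{diag}(\kappa,1,\dots,1)$ and $\kappa\ge d$, this gives the optimal order $1/\sqrt{\kappa d}$ without any covariance adaptation.

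Two questions remain open. First, when $\lambda_d\ll\lambda_{d-1}$, Proposition 2 still characterizes $\tau(H)$ exactly, but (7) does not determine its order. Proposition 3 shows that the upper end can be reached, so the best almost sure rate can exceed the best mean rate by an arbitrarily large factor. Second, the rule (11) uses only comparisons, but its best target depends on the order of magnitude of $\delta$. We have not shown how to learn this target during the run.
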